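# LINEAR MAPS THAT PRESERVE NONNEGATIVE UNIMODALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-grid methods for nonnegative unimodal matrix factorization need restriction operators that keep vectors nonnegative unimodal (Nu). Ang, Gillis, Vandaele and De Sterck proved that a three-point operator does so. We characterize all real matrices with this property, of any size and rank. The property is decided by vectors with at most two nonzero steps, and it can be tested with a number of arithmetic operations linear in the number of rows and nonzero entries. For nonnegative matrices with equal row sums and rank larger than $2q$, we also characterize the preservation of vectors with at most $q$ peaks. For finite nonnegative stencils of any stride, we obtain explicit necessary and sufficient inequalities for preserving Nu, and optimal bounds on the coarse mode. With stride two, such a stencil never increases the number of peaks if and only if its polynomial has no zero in the open right half-plane.

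***Index Terms***— Unimodality, Multi-grid method, Linear preservers, Total positivity

## 1. INTRODUCTION

Nonnegative Unimodal Matrix Factorization (NuMF) [1] approximates a data matrix by a product $\mathbf{WH}$ of nonnegative matrices in which every column of $\mathbf W$ has a single peak. To find the peaks quickly, the data are first moved to a coarse grid by a matrix $\mathbf R$. In this work, we determine which matrices keep the columns of $\mathbf W$ unimodal.

**Definition 1 (Nu-preserving matrix)** *Let $[m]=\{1,\dots,m\}$. For $p\in[m]$, let $\mathcal U^{m,p}_+$ be the cone of vectors with $0\le x_1\le\dots\le x_p$ and $x_p\ge\dots\ge x_m\ge0$. Such a vector is Nu with mode $p$, and we write $\mathcal U^m_+=\bigcup_p\mathcal U_+^{m,p}$. A matrix $\mathbf R\in\mathbb R^{m_1\times m}$ preserves Nu if $\mathbf R\,\mathcal U^m_+\subseteq\mathcal U^{m_1}_+$.*

The restriction used in [1] is

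$$(\mathbf R(a,b)\mathbf x)_k=bx_{2k-2}+ax_{2k-1}+bx_{2k},\tag{1}$$

where $a,b>0$, $a+2b=1$, and entries outside $[m]$ are zero. By [1, Theorem 1], it sends $\mathcal U_+^{m,p}$ to Nu vectors with a mode between $\lfloor p/2\rfloor$ and $\lfloor p/2\rfloor+2$.

Other structured classes have been studied in probability and analysis. Convolution without downsampling preserves unimodality exactly when the kernel is log-concave [2, 3]. For monotone stochastic matrices, Keilson and Kester [4] obtain preservation from total positivity of order two of a matrix of differences; see [5, Remark 2.9]. Sign regularity of order three, with suitable signs and equal row sums, is also sufficient [6], [5, Theorem 2.8]; see [7, 8] for extensions to ratios and to several modes. To our knowledge, no criterion covering arbitrary matrices was available.

**Contributions.** Our main result is a necessary and sufficient condition for an arbitrary matrix to preserve Nu (Theorem 1), with a linear-time test (Theorem 2). We then treat several peaks, for nonnegative matrices with equal row sums and large enough rank (Theorem 3). For nonnegative stencils, we extend the log-concavity criterion to every stride (Theorem 4) and locate the coarse mode optimally (Theorem 5). Theorem 1 of [1] follows in a stronger form (Corollary 1).

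## 2. CHARACTERIZATION

### 2.1. Reduction and notation

The standard basis vectors are Nu, so a matrix that preserves Nu is nonnegative. Deleting one of two equal consecutive rows does not affect the property. We call $\mathbf R$ *reduced* if no two consecutive rows are equal. It therefore suffices to study reduced nonnegative matrices.

For $0\le i\le j\le m$, let $\mathbf 1_{(i,j]}$ be the indicator vector of $\{i+1,\dots,j\}$.

**Definition 2 (Two-step vector, dip)** *A two-step vector is a vector $\alpha\mathbf 1_{(i,i']}+\beta\mathbf 1_{(i',j]}$ with $i\le i'\le j$ and $\alpha,\beta\ge0$. A vector $\mathbf y$ has a dip at $k$ if $y_k<\min(y_{k-1},y_{k+1})$.*

Fix $k$ with $1<k<m_1$. For $\theta\in[0,1]$ and $\mathbf y=\mathbf{Rx}$, put

$$\psi_\theta(\mathbf x)=y_k-\theta y_{k-1}-(1-\theta)y_{k+1},\qquad \ell_j(\theta)=\psi_\theta(\mathbf 1_{(0,j]}),\quad 0\le j\le m.$$

If $\psi_\theta(\mathbf x)\ge0$ for some $\theta$, then $\mathbf y$ has no dip at $k$. The functions $\ell_j$ are affine, depend on only three rows of $\mathbf R$, and satisfy

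$$\psi_\theta(\mathbf 1_{(i,j]})=\ell_j(\theta)-\ell_i(\theta).\tag{2}$$

Let $f_j=\max_{i\le j}\ell_i$, and define

$$I_j=\{\theta\in[0,1]:\ell_j(\theta)=f_j(\theta)\},\qquad J_j=\{\theta\in[0,1]:\ell_j(\theta)=\min_{i\ge j}\ell_i(\theta)\}.$$

By convexity, these are closed intervals, possibly empty. Their dependence on $k$ is left implicit.

### 2.2. All matrices that preserve Nu

**Theorem 1** *Let $\mathbf R\in\mathbb R_+^{m_1\times m}$ be reduced. The following are equivalent.*

*(a) $\mathbf R$ preserves Nu.*

*(b) For every two-step vector $\mathbf x$, the vector $\mathbf{Rx}$ has no dip.*

*(c) For every $1<k<m_1$ and $p\in[m]$, there is $\theta\in[0,1]$ such that*

$$\max_{i<p}\ell_i(\theta)\le\min_{j\ge p}\ell_j(\theta).\tag{3}$$

*(d) For every $1<k<m_1$ and $j\in[m]$, both $I_{j-1}\cap I_j$ and $J_{j-1}\cap J_j$ are nonempty.*

**Proof** *(a) ⇒ (b).* Two-step vectors are Nu, and Nu vectors have no dip.

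*(b) ⇒ (c).* Fix $k$ and $p$. Define the linear map $\phi(\mathbf x)=(y_k-y_{k-1},\,y_k-y_{k+1})$, where $\mathbf y=\mathbf{Rx}$. We first show that every point of $\phi(\mathcal U_+^{m,p})$ is the image of a two-step vector.

Take $\mathbf x\in\mathcal U_+^{m,p}$, set $x_0=x_{m+1}=0$, and let $v_j=x_{j+1}-x_j$ for $0\le j\le m$. Then $v_j\ge0$ for $j<p$, $v_j\le0$ for $j\ge p$, and $\mathbf x=-\sum_jv_j\mathbf 1_{(0,j]}$. Hence

$$\sum_jv_j=0,\qquad-\sum_jv_j\,\phi(\mathbf 1_{(0,j]})=\phi(\mathbf x).$$

These are three scalar equations. By Carathéodory's theorem for cones, they have a solution $\mathbf v'$ with the same sign constraints and at most three nonzero entries. Put $x'_i=\sum_{j<i}v'_j$. This sequence rises from zero and returns to zero with at most three jumps. So $\mathbf x'$ is a two-step vector, and $\phi(\mathbf x')=\phi(\mathbf x)$.

By (b), the convex cone $\phi(\mathcal U_+^{m,p})$ is therefore disjoint from the open negative quadrant. A line separating the two has a nonnegative normal vector, which we scale to $(\theta,1-\theta)$. Thus $\psi_\theta\ge0$ on $\mathcal U_+^{m,p}$. Applying this to $\mathbf 1_{(i,j]}$ for $i<p\le j$ and using (2) gives (3).

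*(c) ⇒ (a).* A vector $\mathbf x\in\mathcal U_+^{m,p}$ is a nonnegative combination of the indicators of its nonempty superlevel sets, which are intervals containing $p$. By (2) and (3), $\mathbf{Rx}$ has no dip. If in addition the consecutive entries of $\mathbf{Rx}$ are distinct, then $\mathbf{Rx}$ is Nu.

Since $\mathbf R$ is reduced, this last condition fails only on finitely many hyperplanes. The convex cone $\mathcal U_+^{m,p}$ has nonempty interior, so the condition holds on a dense subset of it. As $\mathcal U_+^{m_1}$ is closed, (a) follows.

*(c) ⇒ (d).* Let $\theta_p$ satisfy (3), so that $\theta_p\in I_p$. Since $I_0=[0,1]$, the set $I_0\cap I_1$ is nonempty.

Let $j\ge2$. At $\theta_{j-1}$, both $\ell_{j-1}$ and $\ell_j$ are at least $f_{j-2}$. If $\ell_j\ge\ell_{j-1}$ there, then $\theta_{j-1}\in I_{j-1}\cap I_j$. Otherwise, $\ell_j-\ell_{j-1}$ is negative at $\theta_{j-1}$ and nonnegative at $\theta_j$, so it vanishes at some $\theta$ between them. The concave function $\ell_j-f_{j-2}$ is nonnegative at $\theta_{j-1}$ and at $\theta_j$, hence at $\theta$. Therefore $\theta\in I_{j-1}\cap I_j$.

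Replacing each $\ell_j$ by $-\ell_{m-j}$ leaves (c) unchanged and turns $I_j$ into $J_{m-j}$. This proves the claim for the intervals $J_j$.

*(d) ⇒ (b).* Let $\mathbf x=\alpha\mathbf 1_{(i,i']}+\beta\mathbf 1_{(i',j]}$ and fix $k$. If $\alpha\le\beta$, write $\mathbf x=\alpha\mathbf 1_{(i,j]}+(\beta-\alpha)\mathbf 1_{(i',j]}$ and pick $\theta\in I_j$. If $\alpha\ge\beta$, write $\mathbf x=\beta\mathbf 1_{(i,j]}+(\alpha-\beta)\mathbf 1_{(i,i']}$ and pick $\theta\in J_i$. In both cases (2) gives $\psi_\theta(\mathbf x)\ge0$, so there is no dip at $k$. □

**Remark 1** *Condition (c) says that all vectors in $\mathbf R\,\mathcal U_+^{m,p}$ satisfy common concavity inequalities $y_k\ge\theta y_{k-1}+(1-\theta)y_{k+1}$, with weights depending on $k$ and $p$. This is related to the condition of Choi and Smith [9] for weighted sums of given quasi-concave functions to be quasi-concave.*

**Remark 2** *One step is not enough in (b). The matrix $\mathrm{diag}(1,2,3)$ maps the indicator of every interval to a Nu vector, but it maps $(3,1,1)$ to $(3,2,3)$.*

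### 2.3. A linear-time test

Condition (d) allows us to update $f_j$ starting from the place where it last changed; see Algorithm 1. The cost analysis follows the idea of Melkman's convex hull algorithm [10].

---

**Algorithm 1:** Testing that all $I_{j-1}\cap I_j$ are nonempty

**Input:** Affine functions $\ell_0,\dots,\ell_m$ on $[0,1]$.

Create a doubly linked list with the nodes $(0,\ell_0(0))$ and $(1,\ell_0(1))$, and mark both.

**For** $j=1,\dots,m$, calling a node $(\theta,z)$ *covered* if $\ell_j(\theta)\ge z$, **do**

1. If no marked node is covered, reject.
2. From a covered marked node, walk left and right until an uncovered node or the end of the list is reached.
3. Compute each end of $I_j$. It is $0$ or $1$ if the list ended on that side. Otherwise it is where $\ell_j$ meets the segment joining the last two nodes of that walk.
4. Replace the covered nodes by the nodes $(\theta,\ell_j(\theta))$ at the one or two ends of $I_j$, and mark only these.

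**End for.** Accept.

---

**Theorem 2** *Let the rows of $\mathbf R\in\mathbb R^{m_1\times m}$ be given as ordered lists of their nonzero entries, $\mathrm{nnz}(\mathbf R)$ in total. Whether $\mathbf R$ preserves Nu can be decided with $\mathcal O(m_1+\mathrm{nnz}(\mathbf R))$ arithmetic operations and comparisons.*

**Proof** Checking nonnegativity and deleting repeated consecutive rows fit within this cost. It remains to test (d).

We claim that after iteration $j$, the list is sorted by $\theta$, its piecewise linear interpolant is $f_j$, and the marked nodes lie at the ends of $I_j$. This holds for $j=0$; assume it for $j-1$. On $I_{j-1}$ we have $f_{j-1}=\ell_{j-1}$, so

$$I_{j-1}\cap I_j=\{\theta\in I_{j-1}:\ell_j(\theta)\ge\ell_{j-1}(\theta)\}.$$

This set is nonempty exactly when it contains an end of $I_{j-1}$, which is what step 1 tests. Since $I_j=\{\theta:\ell_j(\theta)\ge f_{j-1}(\theta)\}$ is an interval, the covered nodes are consecutive, and steps 2 and 3 find its ends. Finally, $f_j$ equals $\ell_j$ on $I_j$ and $f_{j-1}$ elsewhere, so step 4 establishes the claim for $j$.

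Each iteration inserts at most two nodes and visits a bounded number of nodes besides those it deletes. The total cost is thus $\mathcal O(m)$. A second run, on the functions $-\ell_{m-j}$, tests the intervals $J_j$.

If rows $k-1,k,k+1$ all vanish in column $j$, then $\ell_j=\ell_{j-1}$, $I_j=I_{j-1}$ and $J_j=J_{j-1}$, so this column can be skipped. Each row belongs to at most three triples, and the bound follows. □

## 3. RESTRICTION OPERATORS

### 3.1. Equal row sums and several peaks

The data in NuMF are mixtures and usually have several peaks, so we now ask when a restriction keeps their number bounded. Let $\mathbf D$ be the difference operator, $(\mathbf{Dx})_j=x_{j+1}-x_j$.

**Definition 3 (Peaks)** *A vector $\mathbf x$ has at most $q\ge1$ peaks if $\mathbf{Dx}$ has no subsequence of length $2q$ with the strict signs $-,+,\dots,-,+$. A nonnegative operator preserves $q$ peaks if it maps nonnegative vectors with at most $q$ peaks to vectors with at most $q$ peaks.*

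This counts local maxima, with plateaus counted once. Preserving one peak is the same as preserving Nu.

If $\mathbf R$ has equal row sums, summation by parts gives

$$\mathbf{DR}=\mathbf{GD},\qquad G_{k,j}=\sum_{i\le j}(R_{k,i}-R_{k+1,i}),\quad k\in[m_1-1],\ j\in[m-1].\tag{4}$$

**Theorem 3** *Let $\mathbf R\ge0$ have equal row sums and rank larger than $2q$. Then $\mathbf R$ preserves $q$ peaks if and only if the minors of $\mathbf G$ of orders $2q-1$ and $2q$ are either all nonnegative or all nonpositive.*

For $q=1$, sufficiency is essentially the argument of [4]. The proof below uses classical tools of variation diminution, including Gaussian smoothing [6]. The closest recent result is [11, Theorem 4], which characterizes bounds on the number of sign changes when all column sets of the relevant size are independent. Here the order of the signs matters, and we need to allow dependent columns.

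**Proof** Put $d=2q$. Call $\mathbf w\in\mathbb R^d$ *bad* if $(-1)^iw_i>0$ for all $i$. Let $\mathcal C$ denote, in any dimension, the closed set of vectors with no bad subsequence. Every vector in $\mathbb R^{m-1}$ equals $\mathbf{Dx}$ for some $\mathbf x\ge0$. So by (4), $\mathbf R$ preserves $q$ peaks if and only if $\mathbf G\mathcal C\subseteq\mathcal C$. Moreover, $\operatorname{rank}\mathbf G=\operatorname{rank}\mathbf{DR}\ge\operatorname{rank}\mathbf R-1\ge d$.

Let $\mathbf A$ be a nonsingular $d\times d$ matrix, and let $\mathbf A^{ij}$ be $\mathbf A$ without row $i$ and column $j$. If $\mathbf{Au}=\mathbf w$, Cramer's rule gives

$$(-1)^ju_j=\sum_{i=1}^d\frac{\det\mathbf A^{ij}}{\det\mathbf A}\,(-1)^iw_i.\tag{5}$$

For each $j$, some ratio in (5) is nonzero. Hence $\mathbf A^{-1}$ maps bad vectors to bad vectors if and only if all these ratios are nonnegative.

*Necessity.* Let $\mathbf A$ be a nonsingular $d\times d$ submatrix of $\mathbf G$, and let $\mathbf w$ be bad. Place $\mathbf A^{-1}\mathbf w$ in the positions of the columns of $\mathbf A$, and zeros elsewhere, to get a vector $\mathbf v$. Then $\mathbf{Gv}\notin\mathcal C$, so $\mathbf v\notin\mathcal C$, which means that $\mathbf A^{-1}\mathbf w$ is bad. By (5),

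$$\text{every nonzero minor of }\mathbf A\text{ of order }d-1\text{ has the sign of }\det\mathbf A.\tag{6}$$

Fix a set $T$ of $d$ independent columns of $\mathbf G$. Two row bases of the submatrix on $T$ that differ in one row share a nonzero minor of order $d-1$, so their determinants have the same sign by (6). Any two row bases are linked by such exchanges. Thus the nonzero minors of order $d$ on $T$ have a common sign $\varepsilon(T)$. The rows of a nonzero minor of order $d-1$ within $T$ extend to a row basis, so this minor also has sign $\varepsilon(T)$.

If two such sets $T,T'$ share $d-1$ columns, these columns contain a nonzero minor of order $d-1$, whence $\varepsilon(T)=\varepsilon(T')$. Any two sets of $d$ independent columns are linked by such exchanges. Since $\operatorname{rank}\mathbf G\ge d$, every set of $d-1$ independent columns extends to one of them. All nonzero minors of both orders therefore have the same sign.

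*Sufficiency.* Let $\varepsilon$ be the common sign. For $0<\sigma<1$, the square matrices $(\sigma^{(i-j)^2})_{i,j}$ have only positive minors [6], and they tend to the identity as $\sigma\to0$. Multiply $\mathbf G$ on both sides by such matrices. By the Cauchy–Binet formula and $\operatorname{rank}\mathbf G\ge d$, every minor of order $d-1$ or $d$ of the product is nonzero with sign $\varepsilon$. As $\mathcal C$ is closed, we may assume that $\mathbf G$ itself has this property.

Let $\mathbf v\in\mathcal C$. Its nonzero entries form at most $d$ runs of constant sign. Since $m-1\ge d$, we can split $[m-1]$ into exactly $d$ nonempty intervals, on each of which $\mathbf v$ is nonnegative or nonpositive. Write $\mathbf v=\mathbf{Bu}$, where the $j$th column of $\mathbf B\ge0$ is nonzero and supported on the $j$th interval, and $\mathbf u\in\{0,\pm1\}^d$. The vector $\mathbf u$ is not bad, because $\mathbf v\in\mathcal C$.

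All minors of $\mathbf B$ are nonnegative, and each set of its columns has a positive maximal minor. By Cauchy–Binet, if $\mathbf A$ consists of any $d$ rows of $\mathbf{GB}$, then its minors of orders $d-1$ and $d$ are nonzero with sign $\varepsilon$. If $\mathbf{Au}$ were bad, (5) would make $\mathbf u$ bad. Hence $\mathbf{Gv}\in\mathcal C$. □

### 3.2. Stencils of any stride

**Definition 4 (Stencil)** *Let $s\ge1$ be an integer and let $h_0,\dots,h_L\ge0$ with $h_0h_L>0$. The stencil $\mathbf h$ with stride $s$ acts on finitely supported sequences on $\mathbb Z$ by*

$$(\mathbf{Sx})_k=\sum_{t=0}^Lh_tx_{sk+t}.$$

Definitions 1 and 3 extend to such sequences in the obvious way. Padding a nonnegative vector with zeros, or keeping a block of consecutive entries, does not increase its number of peaks. So if $\mathbf S$ preserves $q$ peaks, then so do its finite sections, such as (1).

Put $g_t=h_t+h_{t-1}+\dots+h_{t-s+1}$, with $h_t=0$ outside $\{0,\dots,L\}$. Telescoping gives the usual difference scheme

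$$(\mathbf{Sx})_{k+1}-(\mathbf{Sx})_k=\sum_jg_{j-sk}\,(\mathbf{Dx})_j.\tag{7}$$

Let $\mathbf\Gamma=(g_{j-sk})_{k,j\in\mathbb Z}$. For $s=2$, this is a Hurwitz matrix, whose total nonnegativity has been used in subdivision theory [12]. We need the following known result [13, Theorem 4.10]: a real polynomial $a_0z^n+\dots+a_n$ with $a_0>0$ and $a_n\ne0$ has all its zeros in the closed left half-plane if and only if all minors of $(a_{2j-i})_{i,j\ge0}$ are nonnegative.

**Theorem 4** *Let $\mathbf S$ be as in Definition 4.*

*(i) $\mathbf S$ preserves $q$ peaks if and only if all minors of $\mathbf\Gamma$ of order at most $2q$ are nonnegative.*

*(ii) $\mathbf S$ preserves Nu if and only if $g_t>0$ for $0\le t\le L+s-1$, and*

$$g_t\,g_{t+s+1}\le g_{t+1}\,g_{t+s}\qquad(0\le t\le L-2).\tag{8}$$

*(iii) For $s=2$, $\mathbf S$ preserves $q$ peaks for every $q$ if and only if $h(z)=\sum_th_tz^t$ has no zero with positive real part.*

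For $s=1$, part (ii) is the log-concavity criterion of [3].

**Proof** *(i)* For $K\ge2q$, let $\mathbf R_K$ be the section of $\mathbf S$ with rows $0,\dots,K$ and columns $0,\dots,sK+L$. Up to a shift, every finite block of $\mathbf{Sx}$ lies within some $\mathbf R_K$ applied to a block of $\mathbf x$. Thus $\mathbf S$ preserves $q$ peaks if and only if every $\mathbf R_K$ does.

The matrix $\mathbf R_K$ has equal row sums and rank $K+1$. By (7), its matrix $\mathbf G$ consists of rows $0,\dots,K-1$ of $\mathbf\Gamma$, restricted to columns $0,\dots,sK+L-1$; outside these columns the rows vanish. Rows $0,\dots,2q-1$ and columns $0,s,\dots,(2q-1)s$ give the minor $g_0^{2q}>0$. By Theorem 3 and shift invariance, $\mathbf S$ preserves $q$ peaks if and only if all minors of $\mathbf\Gamma$ of orders $2q-1$ and $2q$ are nonnegative.

Appending row $k$ and column $sk$ to a minor, with $k$ large, multiplies it by $g_0>0$. So the minors of lower order are then nonnegative too.

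*(ii)* We apply (i) with $q=1$. Suppose that the minors of order two are nonnegative. Rows $0,1$ and columns $t+s,t+s+1$ give (8). Let $t'=L+s-1$, so that $g_{t'}=h_L>0$. Suppose that $g$ vanishes somewhere in $\{0,\dots,t'\}$, and let $t$ be its first zero there. Then $t\ge s$, because $g_0,\dots,g_{s-1}\ge h_0$. Rows $0,1$ and columns $t,t'$ give the minor $-g_{t'}g_{t-s}<0$, a contradiction.

Conversely, each minor of order two has the form $g_{t+sn}g_{t+e}-g_tg_{t+e+sn}$ with $e,n\ge1$. If the second product is zero, there is nothing to prove. Otherwise $g$ is positive on $\{t,\dots,t+e+sn\}$, and by (8) the ratios $\rho_u=g_{u+1}/g_u$ satisfy $\rho_{u+s}\le\rho_u$ in this range. Therefore

$$\frac{g_{t+e+sn}}{g_{t+sn}}=\prod_{u=t}^{t+e-1}\rho_{u+sn}\le\prod_{u=t}^{t+e-1}\rho_u=\frac{g_{t+e}}{g_t}.$$

*(iii)* Up to shifts, transposition, and reversal of both rows and columns, $\mathbf\Gamma$ and $(g_{2j-i})_{i,j\ge0}$ have the same finite submatrices. These operations do not change determinants. By (i) and the result quoted above, $\mathbf S$ preserves $q$ peaks for all $q$ exactly when

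$$\sum_tg_tz^{L+1-t}=(1+z)\,z^Lh(1/z)$$

has no zero with positive real part. The real parts of $z$ and $1/z$ have the same sign, which concludes the proof. □

### 3.3. Location of the coarse mode

**Theorem 5** *Let the stencil $\mathbf S$ preserve Nu, and let $\mathbf x$ be Nu with mode $p$. Then $\mathbf{Sx}$ has a mode $k$ with*

$$k_-:=\Big\lfloor\frac{p-L}{s}\Big\rfloor\le k\le\Big\lceil\frac ps\Big\rceil=:k_+.$$

*For every $p$, each of $k_-$ and $k_+$ is the only mode of $\mathbf{Sx}$ for some Nu sequence $\mathbf x$ whose only mode is $p$.*

**Proof** The sum (7) involves only the indices $sk\le j\le sk+L+s-1$. It is thus nonnegative if $k<k_-$, and nonpositive if $k\ge k_+$. This proves the bounds.

For small $\delta>0$, let $x_j=1+\delta(j-p)$ when $p-L-2s\le j\le p$, and $x_j=0$ otherwise. For $k=k_--1$, all differences appearing in (7) equal $\delta$, so the sum is positive. For $k=k_-$, the sum is $-g_{p-sk_-}+\mathcal O(\delta)$. This is negative, because $L\le p-sk_-\le L+s-1$ implies $g_{p-sk_-}\ge h_L$. Since $\mathbf{Sx}$ is Nu, its only mode is $k_-$. Reversing the sequence and the stencil gives the example for $k_+$. □

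**Corollary 1** *Let $\mathbf R$ be a product of $N$ operators of the form (1), with any $a,b>0$, each mapping a grid of size $2n-1$ to one of size $n$ for some $n$. Then $\mathbf R$ preserves $q$ peaks for every $q$. If $\mathbf x\in\mathcal U_+^{m,p}$ is nonzero, then $\mathbf{Rx}$ has a mode $k$ with*

$$\big|2^N(k-1)+1-p\big|\le2^{N+1}-2,$$

*and this bound cannot be lowered on sufficiently large grids.*

**Proof** The zeros of $b+az+bz^2$ have negative real part, so Theorem 4(iii) applies to each factor. With these grid sizes, the stencil produces only zeros outside the coarse grid. Hence $\mathbf R$ acts, up to a shift, as a stencil with $s=2^N$ and $L=2(2^N-1)$, whose row $k$ is centered at $2^N(k-1)+1$. By Theorem 5, the center $sk+L/2$ of the row of some mode is within $L/2+s-1=2^{N+1}-2$ of $p$. Equality occurs in the examples of that theorem, for a suitable residue of $p$ modulo $s$. □

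For $N=1$ and even $p$, this leaves two positions for the mode, $p/2$ and $p/2+1$, against three in [1]. It also quantifies the safeguard search used there. When an exactly Nu vector has a single coarse mode, a search of $\pm2$ fine grid points suffices after one level, whereas $\pm6$ can be needed after two.

## 4. EXAMPLES

**Short stencils.** Every stencil with $L\le s$ preserves Nu. Indeed, it has at most $s-1$ consecutive zeros, so $g$ is positive on $\{0,\dots,L+s-1\}$. For $0\le t\le L-2$, we also have $g_t\le g_{t+1}$ and $g_{t+s+1}\le g_{t+s}$, which gives (8). The length is optimal: for $L=s+1$, the stencil $(1,0,\dots,0,1)$ has $g_s=0$.

**Four and five points with stride two.** For the stencil $(b,a,a,b)$, condition (8) reads $b\le2a$. Since $h(z)=(1+z)(b+(a-b)z+bz^2)$, this stencil preserves $q$ peaks for every $q$ exactly when $b\le a$. In particular, $(2,1,1,2)$ preserves Nu but increases the number of peaks of some vector. It is not itself unimodal, and its matrix has the minors $4$ and $-3$ of order two, so it is not sign regular. The stencil $(c,b,a,b,c)$ preserves Nu if and only if $c\le a$, whatever the value of $b\ge0$.

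**Interpolation.** In [1], the coarse solution is returned to the fine grid by a multiple of $\mathbf R(a,b)^\top$. For $m=2m_1-1\ge5$, this matrix preserves Nu if and only if $a=2b$. It maps the vector of ones to $(a,2b,a,2b,a,\dots)$, which has a dip unless $a=2b$. When $a=2b$, it is a multiple of linear interpolation.

## 5. CONCLUSION

We characterized the matrices that preserve Nu and showed that they can be recognized in linear time. For nonnegative stencils, we gave explicit inequalities and the optimal range of the coarse mode. For $q\ge2$ peaks, our results cover stencils, and matrices with equal row sums and rank larger than $2q$. A characterization for arbitrary matrices in that case, and bounds on the mode in the presence of noise, are left for further work.
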